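\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\limiting}[1]{\overset{\scriptscriptstyle\infty}{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{MLPs at the EOC: A Short Proof of the Concentration of the NTK}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the concentration theorem of Terj\'ek and Gonz\'alez-S\'anchez for the Neural Tangent Kernel (NTK) matrix $K(\theta)$ of an $l$-layer Multilayer Perceptron (MLP) with activation $\phi(s)=as+b|s|$, hidden widths $m_k=k^2m$ and output dimension $m_l$, initialized at the Edge Of Chaos (EOC). The error is split into two telescoping sums, whose terms are bounded with Bernstein's inequality. No information about the evolution of the activation cosines across depth is needed, because the limiting NTK is built from power series with summable coefficients. The resulting bound is also stronger. For any dataset in the unit ball, $m\geq m_l$ and $1\leq t\leq m$, we get $\Vert K(\theta)-\limiting{K}\Vert\leq Cl(\sqrt{m_l}+\sqrt{t}\log(l))m^{-1/2}$ with probability at least $1-e^{-t}$, where $\limiting{K}$ is the infinitely wide limit and $C$ is an absolute constant.
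\end{abstract}

\section{Introduction}\label{introduction}

The NTK of a network $N(x,\theta)$, due to \citet{Jacot2018}, is the kernel $K_\theta(x,y)=\partial_\theta N(x,\theta)\partial_\theta N(y,\theta)^*$. At a random initial parameter it approaches a deterministic kernel as the hidden layers widen. To transfer spectral information from this limit to a finite network, one needs to know how far apart the two kernel matrices are and how the distance depends on depth.

\citet{TGS2025a} answered this question for MLPs at the EOC with activations $\phi(s)=as+b|s|$ and hidden widths $m_k=k^2m$. Their main theorem concerns $n\geq2$ data points of norm at most $\overline{\tau}$, no two of them parallel. It states that for $p\in(0,1)$, with probability at least $1-16e^{-m^p}$,
\begin{equation}\label{eq:original}
\left\Vert K(\theta)-\limiting{K}\right\Vert\leq O\left(\overline{\tau}^2\left(\Delta_\phi^{-2}+\left(\log(l)+m_l^{\frac12}\right)l\right)\sqrt{\log(ln)}\,\kappa_\phi^2\,m^{-\frac12(1-p)}\right).
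\end{equation}
Here $\Delta_\phi=\frac{b^2}{a^2+b^2}$, $\kappa_\phi=\frac{|a|+|b|}{\sqrt{a^2+b^2}}\in[1,\sqrt2]$, and $O(\cdot)$ denotes a bound that holds up to a constant once $m$ is large enough. Their proof follows the inverse cosine distances of the activations through the network, using a companion paper \citep{TGS2025b}. It also tracks the operator norms, Frobenius norms and inner products of the backpropagation matrices between all pairs of layers.

Our aim is to show that these quantities can be dispensed with. We insert a random scalar $S_l$, computed from the forward pass, between the NTK and its limit. Summation by parts writes the difference between the NTK and $S_l$ times the identity as a sum of one-layer errors, and each of these is bounded by resampling a layer matrix on a plane. We then pass from $S_l$ to the limit by making the layers infinitely wide one at a time. A finite layer perturbs a cosine $r$ by a small multiple of $1-r^2$. All later layers together act on this cosine as one power series whose coefficients have absolute sum at most $l$, so they magnify the perturbation by at most $l/(1-|r|)$. The factors $1-|r|$ cancel, so the value of $r$ is never needed. This gives the following result.

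\begin{theorem}[Limiting concentration of $K(\theta)$ (simplified)]\label{thm:simplified}~\\
There is an absolute constant $C$ such that for the MLP of \S~\ref{mlp} with $m\geq m_l$, any dataset of points of norm at most $\overline{\tau}$ and any $t\in[1,m]$,
\[
\Prob\left(\left\Vert K(\theta)-\limiting{K}\right\Vert\leq C\overline{\tau}^2\,l\,\frac{\sqrt{m_l}+\sqrt{t}\log(l)}{\sqrt{m}}\right)\geq1-e^{-t}.
\]
\end{theorem}

The choice $t=m^p$ gives \eqref{eq:original}; see Corollary~\ref{cor:original}. The term $\Delta_\phi^{-2}$, the factor $\sqrt{\log(ln)}$ and the assumption on parallel points all turn out to be unnecessary.

Earlier work is reviewed in \S~\ref{related} and our contributions are summarized in \S~\ref{contributions}. The standard facts that we cite are stated in \S~\ref{preliminaries}. The proof occupies \S~\ref{ntk}, with the model in \S~\ref{mlp}, the one-layer estimates in \S~\ref{layerwise} and their summation in \S~\ref{limiting}. What the method leaves open is discussed in \S~\ref{limitations}.

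\subsection{Related work}\label{related}

Besides \citet{TGS2025a}, the closest results concern ReLU networks with scalar output. \citet[Theorem~3.1]{Arora2019} bound the error of an NTK entry by $l\epsilon$ once the widths exceed $l^6\epsilon^{-4}$, up to logarithms. \citet[Theorem~2]{Buchanan2021} use martingales to obtain an error of $l^{3/2}m^{-1/2}$, up to logarithms and in our normalization, for constant width $m$ and uniformly over a manifold. They observe that small angles between activations have small fluctuations, and they show that the angles contract with depth. The first observation, which also appears in \citet{TGS2025a}, underlies our Proposition~\ref{prop:forward}. The contraction estimate is a step that we avoid.

Several of our ingredients are known. Conditioning a Gaussian layer on the forward pass is the method of \citet{Arora2019} and \citet{Yang2020}, and Proposition~\ref{prop:backward} is a moment version of that argument. \citet{Hanin2020} showed that the moments of layer-to-layer Jacobians are governed by $\sum_k m_k^{-1}$, and Proposition~\ref{prop:moments} is a crude bound of this kind. The power series of dual activations come from \citet{Daniely2016}, and \citet{Liang2020} studied their compositions as probability generating functions. The scale $1-r^2$ for the error of a sample correlation is classical \citep{Fisher1921}, and the matching estimate for power series is an elementary relative of the Schwarz--Pick lemma. Exchanging one component at a time is Lindeberg's device, which \citet{Giovagnini2026} apply to the Gaussian approximation of deep networks. We are not aware of an earlier use of the last three ideas together to control the NTK at finite width.

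\subsection{Contributions}\label{contributions}
We provide
\begin{itemize}
\item a proof of \eqref{eq:original} that needs neither the asymptotics of the cosine map nor norm bounds for backpropagation matrices, and
\item a sharper bound that does not depend on the activation, the number of data points or the angles between them.
\end{itemize}

\section{Preliminaries}\label{preliminaries}

We write $[i:j]=\{i,\ldots,j\}$, $\Id$ for an identity matrix, $A^*$ for the transpose and $\Vert\cdot\Vert$ for the Euclidean and operator norms. A vector or matrix is standard Gaussian if its entries are i.i.d.\ $\mathcal{N}(0,1)$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

For a random scalar, vector or matrix $X$ and $t\geq1$, let $\Vert X\Vert_t=(\E\Vert X\Vert^t)^{1/t}$. With $m$ the width parameter, we write
\[
F(t)\lesssim G(t)\quad\text{if}\quad F(t)\leq Ce^{Ct/m}G(t)\text{ for all }t\geq1.
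\]
For example, $\sqrt{t/m}\lesssim1$. Our right-hand sides are constant in $t$ or proportional to $\sqrt t$, so two such moment bounds can be multiplied using $\Vert XY\Vert_t\leq\Vert X\Vert_{2t}\Vert Y\Vert_{2t}$. We do this without comment.

\paragraph{Bernstein's inequality.} For $j\in\{1,2\}$ let $\Vert X\Vert_{\psi_j}=\inf\{s>0:\E e^{|X/s|^j}\leq2\}$, so that $\Vert XY\Vert_{\psi_1}\leq\Vert X\Vert_{\psi_2}\Vert Y\Vert_{\psi_2}$. If $Y_1,\ldots,Y_M$ are independent with $\Vert Y_i\Vert_{\psi_1}\leq L$, then $Z=\frac1M\sum_i(Y_i-\E Y_i)$ satisfies
\begin{equation}\label{eq:bernstein}
\Vert Z\Vert_t\leq CL\left(\sqrt{\frac tM}+\frac tM\right)\ \text{ for }t\geq1,
\qquad
\E e^{tZ}\leq e^{CL^2t^2/M}\ \text{ for }0\leq t\leq\frac{cM}{L}.
\end{equation}
See \citet[Lemma~2.7.7, Corollary~2.8.3 and Proposition~2.7.1]{Vershynin2018}; the moment bound is the integrated tail bound. In particular, $\Vert Z\Vert_t\lesssim L\sqrt{t/M}$ whenever $M\geq m$.

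\paragraph{Nets.} There is a set of at most $9^d$ unit vectors in $\R^d$ such that every $A\in\R^{d\times d}$ satisfies $\Vert A\Vert\leq2\max|\langle u,Av\rangle|$, with $u,v$ ranging over the set \citep[Corollary~4.2.13 and Exercise~4.4.3]{Vershynin2018}. Let $A$ be random. Bounding the $(t+d)$th power of the maximum by a sum of at most $81^d$ terms gives
\begin{equation}\label{eq:net}
\Vert A\Vert_t\leq\Vert A\Vert_{t+d}\leq162\sup_{\Vert u\Vert=\Vert v\Vert=1}\Vert\langle u,Av\rangle\Vert_{t+d}.
\end{equation}

\paragraph{Dual functions.} The dual of $h\in L^2(\mathcal{N}(0,1))$ is $\widehat h(z)=\E h(g_1)h(g_2)$, where $g_1,g_2\sim\mathcal{N}(0,1)$ are jointly Gaussian with correlation $z\in[-1,1]$. One has $\widehat h(z)=\sum_{j\geq0}h_j^2z^j$, where $h_j$ are the coefficients of $h$ in the orthonormal Hermite basis. For Lipschitz $h$, the derivative of $\widehat h$ is the dual of $h'$ \citep[Lemma~11]{Daniely2016}.

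Let $\Pow$ be the set of functions on $[-1,1]$ of the form $\sum_{j\geq0}c_jz^j$ with $\sum_j|c_j|\leq1$. It contains the constants in $[-1,1]$, the identity and the dual of any $h$ of unit norm, and its members take values in $[-1,1]$. Since the absolute sum of the coefficients is subadditive and submultiplicative, $\Pow$ is closed under averages, products and compositions.

\section{NTK at the EOC}\label{ntk}

We first decompose the NTK, then estimate the contribution of a single layer, and finally sum over the layers.

\subsection{Multilayer Perceptron}\label{mlp}

The model is the one in the main theorem of \citet{TGS2025a}. Fix a depth $l\geq2$, positive integers $m_0,m_l,m$, hidden widths $m_k=k^2m$ for $k\in[1:l-1]$ and a scaling exponent $q\in\R$. For $(a,b)\neq(0,0)$ let $\phi(s)=as+b|s|$ and $\sigma=(a^2+b^2)^{-1/2}$. The parameter $\theta=(A_1,\ldots,A_l)$ consists of matrices $A_k\in\R^{m_k\times m_{k-1}}$ with i.i.d.\ $\mathcal{N}(0,\sigma^2m^{-q})$ entries. On an input $x\in\R^{m_0}$, the network computes
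\[
x_1=x,\qquad x_{k+1}=m_k^{-\frac12}\phi\left(m^{\frac q2}A_kx_k\right)\ \text{ for }k\in[1:l-1],\qquad N(x,\theta)=A_lx_l.
\]
Jacobians are formed by the chain rule with $\phi'(s)=a+b\sgn(s)$, where $\sgn(0)=0$.

It is convenient to use the standard Gaussian matrices $W_k=\sigma^{-1}m^{q/2}A_k$ and the function $f(s)=\sigma\phi(s)=\alpha s+\beta|s|$, where $\alpha^2+\beta^2=1$. Then $x_{k+1}=m_k^{-1/2}f(W_kx_k)$ and $|f'|\leq\sqrt2$. Both $f$ and $f'$ have unit norm in $L^2(\mathcal{N}(0,1))$, so the cosine map $\varrho=\widehat f$ and its derivative $\varrho'=\widehat{f'}$ belong to $\Pow$.

\begin{definition}[NTK and limiting NTK]~\\
Let $K_\theta(x,y)=\partial_\theta N(x,\theta)\partial_\theta N(y,\theta)^*\in\R^{m_l\times m_l}$. With $\rho$ the cosine of the angle between $x$ and $y$, let
\[
\limiting{K}(x,y)=\Vert x\Vert\Vert y\Vert\,\Phi\left(\rho,\varrho(\rho),\ldots,\varrho^{\circ(l-1)}(\rho)\right)\Id,
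\quad\text{where}\quad
\Phi(z_1,\ldots,z_l)=\sum_{k=1}^lz_k\prod_{j=k}^{l-1}\varrho'(z_j).
\]
For a dataset $x^{(1)},\ldots,x^{(n)}$, the matrices $K(\theta),\limiting{K}\in\R^{nm_l\times nm_l}$ have blocks $\frac1nK_\theta(x^{(i)},x^{(j)})$ and $\frac1n\limiting{K}(x^{(i)},x^{(j)})$, respectively.
\end{definition}

Both kernels are positively homogeneous in each input and vanish if an input is zero. We therefore fix unit vectors $x,y\in\R^{m_0}$, and also unit vectors $u,v\in\R^{m_l}$. Define the backward pass by
\[
D_k=m_k^{-\frac12}\operatorname{diag}\left(f'(W_kx_k)\right),\qquad u_l=u,\qquad u_k=D_kW_{k+1}^*u_{k+1}\ \text{ for }k\in[1:l-1],
\]
and define $y_k,D_k',v_k$ in the same way from $y$ and $v$. Put
\[
\tau_k=\Vert x_k\Vert\Vert y_k\Vert,\qquad
\rho_k=\frac{\langle x_k,y_k\rangle}{\tau_k},\qquad
B_k=\langle u_k,v_k\rangle,\qquad
S_k=\sum_{i=1}^k\tau_i\rho_i\prod_{j=i}^{k-1}\varrho'(\rho_j),
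\]
with $\rho_k=0$ if $\tau_k=0$. The scalars $S_k$ do not depend on $u$ or $v$.

\begin{proposition}[Formula for $K_\theta(x,y)$]\label{prop:formula}~\\
We have $\langle u,(K_\theta(x,y)-S_l\Id)v\rangle=\sum_{k=1}^{l-1}S_k\left(B_k-\varrho'(\rho_k)B_{k+1}\right)$.
\end{proposition}
\begin{proof}
Since $N(x,\theta)=\sigma m^{-q/2}W_lx_l$ and $A_k=\sigma m^{-q/2}W_k$, the gradient of $\langle u,N(x,\theta)\rangle$ in $A_k$ equals the gradient of $\langle u,W_lx_l\rangle$ in $W_k$, which is $u_kx_k^*$. Hence $\langle u,K_\theta(x,y)v\rangle=\sum_{k=1}^l\tau_k\rho_kB_k$. Substitute $\tau_1\rho_1=S_1$ and $\tau_{k+1}\rho_{k+1}=S_{k+1}-\varrho'(\rho_k)S_k$, collect the terms containing each $S_k$, and use $B_l=\langle u,v\rangle$.
\end{proof}

\subsection{Layerwise Concentration of the NTK}\label{layerwise}

We begin with upper bounds for the two passes. By symmetry, they hold for $y_k$ and $v_k$ as well.

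\begin{proposition}[Moments of the forward and backward passes]\label{prop:moments}~\\
Let $k\in[1:l]$ and let $\xi\in\R^{m_{k-1}}$ be a function of $W_1,\ldots,W_{k-1}$ with $\Vert\xi\Vert\leq1$. Then
\[
\Vert x_k\Vert_t\lesssim1,\qquad\Vert\langle W_k\xi,u_k\rangle\Vert_t\lesssim\sqrt t,\qquad\Vert u_k\Vert_t\lesssim1.
\]
\end{proposition}
\begin{proof}
For $j<l$, fix $x_j$ and a unit vector $h$, and let only $W_j$ be random. Then $R=\Vert D_jW_jh\Vert^2$ is an average of $m_j$ independent copies of $Y=f'(\langle w,x_j\rangle)^2\langle w,h\rangle^2$ with $w$ standard Gaussian, and $\Vert Y\Vert_{\psi_1}\leq C$. As $f'(s)^2+f'(-s)^2\leq2$, the symmetry $w\mapsto-w$ gives $\E Y\leq1$. Thus $0\leq R\leq1+Z\leq e^Z$ with $Z=R-\E R$. It follows that $\Vert R\Vert_t\leq e^{Ct/m_j}$, by the second part of \eqref{eq:bernstein} if $t\leq cm_j$ and by the first part otherwise. Applying this conditionally, one layer after another, and using $\sum_{j=1}^{l-1}m_j^{-1}\leq2/m$, we get
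\begin{equation}\label{eq:product}
\Vert D_jW_j\cdots D_iW_ih\Vert_t\lesssim\Vert h\Vert_t
\end{equation}
for $i\leq j<l$ and any random $h$ such that $(h,W_1,\ldots,W_{i-1})$ is independent of $(W_i,\ldots,W_l)$. The first claim follows because $x_{j+1}=D_jW_jx_j$.

Let $J_k=D_{l-1}W_{l-1}\cdots D_kW_k$, with $J_l=\Id$. The vector $g=W_l^*u$ is standard Gaussian and independent of $W_1,\ldots,W_{l-1}$. Given these matrices, $\langle W_k\xi,u_k\rangle=\langle J_k\xi,g\rangle$ is a centered Gaussian with standard deviation $\Vert J_k\xi\Vert$, so \eqref{eq:product} gives the second claim.

The third claim is trivial for $k=l$. For $k<l$ we have $u_k=(J_{k+1}D_k)^*g$. A matrix and its transpose have the same nonzero singular values, so $\Vert u_k\Vert$ has the law of $\Vert J_{k+1}D_kg'\Vert$ for an independent standard Gaussian $g'\in\R^{m_k}$. By \eqref{eq:product}, and by \eqref{eq:bernstein} applied to $\Vert g'\Vert^2/m_k$, we get $\Vert u_k\Vert_t\lesssim\Vert D_kg'\Vert_t\leq\sqrt{2/m_k}\,\Vert g'\Vert_t\lesssim1$.
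\end{proof}

The two forward passes see each layer matrix only on a plane. Resampling it there makes the matrix independent of both passes and changes the backward pass very little.

\begin{proposition}[Concentration of backpropagation inner products]\label{prop:backward}~\\
For $k\in[1:l-1]$, we have $\Vert B_k-\varrho'(\rho_k)B_{k+1}\Vert_t\lesssim\sqrt{t/m_k}$.
\end{proposition}
\begin{proof}
Let $P$ be the orthogonal projection onto the span of $x_{k+1}$ and $y_{k+1}$. Let $V$ be a copy of $W_{k+1}$ independent of $\theta$, and put
\[
\widetilde W=W_{k+1}(\Id-P)+VP,\qquad\widetilde u=D_k\widetilde W^*u_{k+1},\qquad\widetilde v=D_k'\widetilde W^*v_{k+1}.
\]
With $T=\tr(D_kD_k')$, we split
\[
B_k-\varrho'(\rho_k)B_{k+1}=\left(B_k-\langle\widetilde u,\widetilde v\rangle\right)+\left(\langle\widetilde u,\widetilde v\rangle-TB_{k+1}\right)+\left(T-\varrho'(\rho_k)\right)B_{k+1}
\]
and bound each term using Proposition~\ref{prop:moments}.

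For the first term, Gram--Schmidt gives $P=\xi_1\xi_1^*+\xi_2\xi_2^*$, where each $\xi_i$ is a unit or zero vector determined by $W_1,\ldots,W_k$. Since $u_k-\widetilde u=D_kP(W_{k+1}-V)^*u_{k+1}$,
\[
\Vert u_k-\widetilde u\Vert_t\leq\sqrt{\frac2{m_k}}\sum_{i=1}^2\left(\Vert\langle W_{k+1}\xi_i,u_{k+1}\rangle\Vert_t+\Vert\langle V\xi_i,u_{k+1}\rangle\Vert_t\right)\lesssim\sqrt{\frac t{m_k}}.
\]
Here we used that, given $\theta$, the variable $\langle V\xi_i,u_{k+1}\rangle$ is a centered Gaussian with standard deviation at most $\Vert u_{k+1}\Vert$. In particular $\Vert\widetilde u\Vert_t\lesssim1$. The same bounds hold for $\widetilde v$, so $B_k-\langle\widetilde u,\widetilde v\rangle=\langle u_k-\widetilde u,v_k\rangle+\langle\widetilde u,v_k-\widetilde v\rangle$ has the required size.

For the second term, condition on $W_{k+1}P$ and on all $W_j$ with $j\neq k+1$. This fixes both forward passes, and hence $D_k,D_k',u_{k+1},v_{k+1}$. The matrix $\widetilde W$ is still standard Gaussian, because $W_{k+1}P$ and $W_{k+1}(\Id-P)$ are independent given the other layers. With $\widetilde w_i$ the columns of $\widetilde W$,
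\[
\langle\widetilde u,\widetilde v\rangle=\frac1{m_k}\sum_{i=1}^{m_k}f'((W_kx_k)_i)\,f'((W_ky_k)_i)\,\langle\widetilde w_i,u_{k+1}\rangle\langle\widetilde w_i,v_{k+1}\rangle
\]
is an average of independent terms with $\psi_1$ norm at most $C\Vert u_{k+1}\Vert\Vert v_{k+1}\Vert$, and its mean is $TB_{k+1}$. Apply \eqref{eq:bernstein} and remove the conditioning.

For the third term, condition on $W_1,\ldots,W_{k-1}$. Then $T$ is an average of $m_k$ independent variables in $[-2,2]$ with mean $\varrho'(\rho_k)$. This is also true if $\tau_k=0$, when the mean is $\alpha^2=\varrho'(0)$. Now use \eqref{eq:bernstein} and $\Vert B_{k+1}\Vert_t\lesssim1$.
\end{proof}

The next statement is all that we need about the cosines. Its useful feature is that it holds uniformly over $\Pow$, although members of $\Pow$ can be arbitrarily steep near $\pm1$.

\begin{proposition}[Concentration of norms and cosines of activations]\label{prop:forward}~\\
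For $k\in[1:l-1]$, there is a random variable $\delta_k\geq0$ with $\Vert\delta_k\Vert_t\lesssim\sqrt{t/m_k}$ such that almost surely $|\tau_{k+1}-\tau_k|\leq\delta_k\tau_k$ and, if $\tau_k>0$,
\[
|H(\rho_{k+1})-H(\varrho(\rho_k))|\leq4\delta_k\quad\text{for all }H\in\Pow.
\]
\end{proposition}
\begin{proof}
Condition on $W_1,\ldots,W_{k-1}$. If $\tau_k=0$, then $\tau_{k+1}=0$ and we take $\delta_k=0$. Otherwise let $\bar x=x_{k+1}/\Vert x_k\Vert$ and $\bar y=y_{k+1}/\Vert y_k\Vert$. The pairs $\sqrt{m_k}(\bar x_i,\bar y_i)$ are $m_k$ independent samples of $(f(g_1),f(g_2))$, where $g_1,g_2\sim\mathcal{N}(0,1)$ are jointly Gaussian with correlation $\rho_k$.

We first define $\delta_k$. The two variables
\[
U_\pm=f(g_1)\pm f(g_2)=\alpha(g_1\pm g_2)+\beta(|g_1|\pm|g_2|)
\]
are orthogonal in $L^2$, and we claim that $\Vert U_\pm\Vert_{\psi_2}\leq C\Vert U_\pm\Vert_2$. The two summands on the right are orthogonal, one being odd and the other even, so it suffices to check the claim for each. The first is Gaussian. For the second, $\bigl||g_1|\pm|g_2|\bigr|$ is the maximum (for $+$) or the minimum (for $-$) of $|g_1+g_2|$ and $|g_1-g_2|$. These are constant multiples of $|\eta_1|$ and $|\eta_2|$ for independent $\eta_1,\eta_2\sim\mathcal{N}(0,1)$. Hence $\bigl||g_1|\pm|g_2|\bigr|$ lies between $s\min_i|\eta_i|$ and $s\max_i|\eta_i|$, where $s$ is the larger or the smaller constant, respectively. This proves the claim.

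Normalize $U_+$ and $U_-$ in $L^2$, discarding one if it vanishes. Let $G$ be their empirical second moment matrix over the $m_k$ samples, and set $\delta=\delta_k=\Vert G-\Id\Vert$. Applying \eqref{eq:bernstein} to the at most four entries of $G$ gives $\Vert\delta\Vert_t\lesssim\sqrt{t/m_k}$.

The rest is deterministic. Write $r=\varrho(\rho_k)$, $z=\rho_{k+1}$ and $\tau=\Vert\bar x\Vert\Vert\bar y\Vert=\tau_{k+1}/\tau_k$. For $\lambda>0$, the variable $\lambda f(g_1)\pm\lambda^{-1}f(g_2)$ lies in the span of $U_+$ and $U_-$. Comparing its empirical and true second moments gives
\[
\max\{1-\delta,0\}(\lambda^2+\lambda^{-2}\pm2r)\leq\Vert\lambda\bar x\pm\lambda^{-1}\bar y\Vert^2\leq(1+\delta)(\lambda^2+\lambda^{-2}\pm2r).
\]
Take infima over $\lambda$. The middle one is $2\tau(1\pm z)$, so the errors $\epsilon_\pm=\tau(1\pm z)-(1\pm r)$ satisfy $|\epsilon_\pm|\leq\delta(1\pm r)$. Since $\epsilon_++\epsilon_-=2(\tau-1)$ and $(1-r)\epsilon_+-(1+r)\epsilon_-=2\tau(z-r)$, we obtain
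\[
|\tau-1|\leq\delta\qquad\text{and}\qquad\tau|z-r|\leq\delta(1-r^2).
\]
The first inequality is the claim about $\tau_{k+1}$. Together they give, for every $j\geq1$,
\[
|z^j-r^j|\leq2|1-\tau|+\tau|z^j-r^j|\leq2\delta+\tau|z-r|\sum_{i=0}^{j-1}|r|^i\leq2\delta+\delta(1+|r|)\leq4\delta.
\]
Summing against the coefficients of $H$ finishes the proof.
\end{proof}

\subsection{Limiting Concentration of the NTK}\label{limiting}

We now add up the one-layer errors, first for the backward pass and then for the forward pass.

\begin{proposition}[Concentration of $K_\theta(x,y)$ around $S_l\Id$]\label{prop:sum_backward}~\\
We have $\Vert K_\theta(x,y)-S_l\Id\Vert_t\leq Ce^{C(m_l+t)/m}\,l\sqrt{(m_l+t)/m}$ for all $t\geq1$.
\end{proposition}
\begin{proof}
As $|S_k|\leq\tau_1+\cdots+\tau_k$, Proposition~\ref{prop:moments} gives $\Vert S_k\Vert_t\lesssim k$. By Propositions~\ref{prop:formula} and~\ref{prop:backward},
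\[
\Vert\langle u,(K_\theta(x,y)-S_l\Id)v\rangle\Vert_t\lesssim\sum_{k=1}^{l-1}k\sqrt{\frac t{m_k}}\leq l\sqrt{\frac tm}.
\]
This holds for all unit vectors $u,v$, so \eqref{eq:net} with $d=m_l$ gives the result.
\end{proof}

\begin{proposition}[Limiting concentration of $S_l$]\label{prop:sum_forward}~\\
We have $\Vert S_l\Id-\limiting{K}(x,y)\Vert_t\lesssim l\log(l)\sqrt{t/m}$.
\end{proposition}
\begin{proof}
Since $\tau_1=1$, Proposition~\ref{prop:forward} gives
\begin{equation}\label{eq:norms}
|S_l-\Phi(\rho_1,\ldots,\rho_l)|\leq\sum_{k=1}^l|\tau_k-1|\leq l\sum_{k=1}^{l-1}\tau_k\delta_k.
\end{equation}
For $k\in[1:l-1]$, consider the random function
\[
H_k(z)=\Phi\left(\rho_1,\ldots,\rho_k,z,\varrho(z),\ldots,\varrho^{\circ(l-k-1)}(z)\right).
\]
Each of its $l$ summands is a product of compositions of members of $\Pow$, so $H_k/l\in\Pow$. We also have $H_k(\varrho(\rho_k))=H_{k-1}(\rho_k)$ for $k\geq2$. If all $\tau_k$ are positive, telescoping and Proposition~\ref{prop:forward} give
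\begin{equation}\label{eq:cosines}
\begin{aligned}
&\left|\Phi(\rho_1,\ldots,\rho_l)-\Phi\left(\rho_1,\varrho(\rho_1),\ldots,\varrho^{\circ(l-1)}(\rho_1)\right)\right|\\
&\qquad=\left|\sum_{k=1}^{l-1}\bigl(H_k(\rho_{k+1})-H_k(\varrho(\rho_k))\bigr)\right|\leq4l\sum_{k=1}^{l-1}\delta_k.
\end{aligned}
\end{equation}
Otherwise $\tau_{k+1}=0<\tau_k$ for some $k$. This forces $\delta_k\geq1$, and \eqref{eq:cosines} still holds because $|\Phi|\leq l$. Adding \eqref{eq:norms} and \eqref{eq:cosines} and using $\Vert\tau_k\Vert_t\lesssim1$, we get
\[
\Vert S_l\Id-\limiting{K}(x,y)\Vert_t\leq l\sum_{k=1}^{l-1}\Vert(\tau_k+4)\delta_k\Vert_t\lesssim l\sum_{k=1}^{l-1}\sqrt{\frac t{m_k}}\leq Cl\log(l)\sqrt{\frac tm}.\qedhere
\]
\end{proof}

\begin{theorem}[Limiting concentration of $K(\theta)$]\label{thm:main}~\\
There is an absolute constant $C$ such that for the MLP of \S~\ref{mlp}, any dataset $x^{(1)},\ldots,x^{(n)}\in\R^{m_0}$ with $\overline{\tau}=\max_i\Vert x^{(i)}\Vert$ and any $t\geq1$,
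\[
\Prob\left(\left\Vert K(\theta)-\limiting{K}\right\Vert\leq Ce^{C(m_l+t)/m}\,\overline{\tau}^2\,l\,\frac{\sqrt{m_l}+\sqrt t\log(l)}{\sqrt m}\right)\geq1-e^{-t}.
\]
\end{theorem}
\begin{proof}
Let $E_{ij}=K_\theta(x^{(i)},x^{(j)})-\limiting{K}(x^{(i)},x^{(j)})$. By homogeneity and Propositions~\ref{prop:sum_backward} and~\ref{prop:sum_forward},
\[
\Vert E_{ij}\Vert_{2t}\leq\epsilon:=Ce^{C(m_l+t)/m}\,\overline{\tau}^2\,l\,\frac{\sqrt{m_l}+\sqrt t\log(l)}{\sqrt m}.
\]
The Cauchy--Schwarz inequality in each block row gives $\Vert K(\theta)-\limiting{K}\Vert^2\leq n^{-2}\sum_{i,j}\Vert E_{ij}\Vert^2$. Taking $L^t$ norms yields $\Vert K(\theta)-\limiting{K}\Vert_{2t}\leq\epsilon$. By Markov's inequality, $\Vert K(\theta)-\limiting{K}\Vert$ exceeds $2\epsilon$ with probability at most $4^{-t}\leq e^{-t}$.
\end{proof}

When $m_l\leq m$ and $t\leq m$, the exponential factor is at most an absolute constant. This proves Theorem~\ref{thm:simplified}.

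\begin{corollary}[The bound of Terj\'ek and Gonz\'alez-S\'anchez]\label{cor:original}~\\
For all $p\in(0,1)$, $n\geq2$ and $m\geq m_l$, the bound \eqref{eq:original} holds with an absolute implicit constant and with probability at least $1-e^{-m^p}$.
\end{corollary}
\begin{proof}
Take $t=m^p\in[1,m]$ in Theorem~\ref{thm:simplified}, and note that $\kappa_\phi\geq1$ and $\log(ln)\geq1$.
\end{proof}

Their version with failure probability $O(m^{-1})$ follows in the same way from $t=\log(m)$, for $m\geq3$.

\begin{remark}[The threshold on $m$]~\\
The condition $m\geq m_l$ makes explicit the threshold allowed by the $O(\cdot)$ in \eqref{eq:original}. Some threshold depending on $m_l$ is unavoidable. For $l=2$, $\phi=|\cdot|$ and a unit input $x$, we have $K_\theta(x,x)=\Vert x_2\Vert^2\Id+m^{-1}W_2W_2^*$ almost surely. With $m$ fixed, the norm of this matrix grows linearly in $m_l$, whereas \eqref{eq:original} grows as $\sqrt{m_l}$.
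\end{remark}

\section{Limitations and Future Directions}\label{limitations}

We add the errors of different layers with the triangle inequality, which ignores cancellation between them. This is the source of the factor $\log(l)$. A martingale argument like that of \citet{Buchanan2021} may remove it, at the cost of a longer proof. The absence of $n$ from our bound relies on the normalization $\frac1n$ in the NTK matrix, and we do not claim a bound that holds for all inputs simultaneously. Finally, the proof uses Gaussian weights and a homogeneous activation, and it applies only at initialization. Since the dual of every normalized activation lies in $\Pow$, it is natural to ask whether the argument of Proposition~\ref{prop:sum_forward} extends to nonhomogeneous activations.

\end{document}
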